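# The Free Matrix Lunch in the Antagonistic Setting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anderson and Leith observed that the right algorithm for online linear optimisation on the simplex depends on the geometry of the cost vectors. For the two geometries they compare, the cube and the ball, the regret bounds are known to survive when vectors are replaced by Hermitian matrices. Warmuth asked in 2007 when such a "free matrix lunch" occurs. We prove it occurs for every permutation-invariant convex domain and every permutation-invariant, centrally symmetric cost set. At each horizon, the minimax regret of the matrix problem is at most an absolute constant times that of the vector problem. We also give a formula that converts vector regularisers into matrix regularisers for every symmetric norm. Without central symmetry the matrix problem can be harder by a factor $\Omega(d/\log d)$, even against i.i.d costs.

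## 1 Introduction and Related Work

Suppose a receiver has $d$ antennas. Each day it selects one and pays for the interference on that antenna. A second receiver may combine its antennas along any unit vector $v$. It pays $v^*Bv$, where $B$ is the interference matrix for the day, and is judged against the best combination in hindsight.

The second receiver has a continuum of competitors and $d^2$ unknowns per day. Nevertheless, if the interference is at most one in every direction, both receivers can achieve regret $O(\sqrt{N\log d})$ after $N$ days.

In general a *vector problem* consists of a domain $\mathcal X\subset\mathbb R^d$ and a cost set $\mathcal A\subset\mathbb R^d$, both invariant under permuting coordinates. Its *matrix problem* uses the sets $\widehat{\mathcal X}$ and $\widehat{\mathcal A}$ of Hermitian matrices whose eigenvalue vectors lie in $\mathcal X$ and $\mathcal A$. Thus the matrix player must also learn the eigenvectors.

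No single regulariser suits all vector problems. Anderson and Leith [2019] compare the subgradient algorithm on the simplex with Hedge, as analysed by Mourtada and Gaïffas [2019]. Hedge suits costs from a cube, while the subgradient algorithm suits costs from a ball and is then dimension-free. Sparse costs call for other regularisers [Kwon and Perchet 2016; Gupta et al. 2026]. Srebro et al. [2011] and Gatmiry et al. [2024] show that near-optimal regularisers exist for all centrally symmetric problems.

Matrix problems have been treated one family at a time, usually through a trace inequality suited to the regulariser. Examples include:

- the entropy [Tsuda et al. 2005; Warmuth and Kuzmin 2006];
- Schatten norms [Ball et al. 1994; Kakade et al. 2012];
- online principal component analysis [Nie et al. 2016];
- parameter-free potentials [Gong et al. 2025].

In these cases the matrix bound matches the vector bound. Warmuth [2007] named the phenomenon and asked when it happens. We answer the question for linear costs, up to absolute constants. Since the geometries above are separated only by logarithms of $d$, it matters that the comparison loses no such factors.

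In Section 3 we prove the main result, Theorem 2. If $\mathcal A=-\mathcal A$, then for every $d$ and $N$ the minimax regrets satisfy

$$V_N(\mathcal X,\mathcal A)\le V_N(\widehat{\mathcal X},\widehat{\mathcal A})\le C\,V_N(\mathcal X,\mathcal A).$$

In Section 4 we show that applying a regulariser to the eigenvalues can lose a factor $\Omega(d/\log d)$ of strong convexity. Theorem 4 gives a different construction that loses only a constant. In Section 5 we show the hypothesis $\mathcal A=-\mathcal A$ cannot be dropped. In Section 6 we return to the subgradient algorithm. Its bounded pseudo-regret on the simplex becomes logarithmic for matrices, and no algorithm avoids this.

The closest general result we know is that of Tomczak-Jaegermann [1984]. It transfers uniform convexity from a single symmetric norm to its matrix norm, under lattice convexity and concavity assumptions. Our problems involve two unrelated sets and make no such assumptions.

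The essential outside ingredient is the tracial joint spectral measure of Heinävaara [2025], who used it to transfer two-point inequalities from $L_p$ to the Schatten classes. We also use Krivine's [1977] proof of Grothendieck's inequality. The new steps in the main proof are to glue Heinävaara's measures along a game tree, and then round the result back to $\mathbb R^d$ without bias.

## 2 Terminology and Notation

A set or function on $\mathbb R^d$ is *invariant* if it is unchanged by permutations of the coordinates. It is *symmetric* if it is also unchanged by changing the sign of any one coordinate. A symmetric convex set is closed under shrinking coordinates in absolute value. A symmetric convex function does not increase under such shrinking. We write $\mathbf 1=(1,\dots,1)$.

For a Hermitian matrix $Y$ let $\lambda(Y)$ list the eigenvalues in decreasing order. The inner product of matrices is $\operatorname{tr}(YB)$, with norm $\|\cdot\|_F$. For a symmetric norm we write $\|Y\|=\|\lambda(Y)\|$. For an invariant set $K$ put $\widehat K=\{Y:\lambda(Y)\in K\}$.

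We use two classical facts. If $K$ is invariant and convex, then $\widehat K$ is convex and the diagonal of each $Y\in\widehat K$ lies in $K$. Also

$$\operatorname{tr}(YB)\le\lambda(Y)\cdot\lambda(B),\tag{1}$$

with equality when the matrices have a common ordered eigenbasis.

Domains are nonempty, compact and convex. Cost sets are nonempty and compact. On turn $n$ the player selects $x_n\in\mathcal X$ and then sees $b_n\in\mathcal A$. The *minimax regret* is

$$V_N(\mathcal X,\mathcal A)=\inf_{\text{algorithms}}\ \sup_{b_1,\dots,b_N\in\mathcal A}\Big(\sum_{n=1}^N b_n\cdot x_n-\min_{x\in\mathcal X}\sum_{n=1}^N b_n\cdot x\Big).$$

For i.i.d costs with mean $a$, the *pseudo-regret* is $\mathbb E\sum_n a\cdot x_n-N\min_x a\cdot x$. It is at most the expected regret.

The *midpoint gap* of $\psi$ at $x\pm u$ is $\frac12\psi(x+u)+\frac12\psi(x-u)-\psi(x)$. A continuous $\psi$ is *$\alpha$-strongly convex* on $\mathcal X$ for a norm if this gap is at least $\frac\alpha2\|u\|^2$ whenever $x\pm u\in\mathcal X$. Logarithms are natural.

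## 3 Minimax Regret

A *tree* is a family $(g_v)$ indexed by the sign strings $v$ of length less than $N$. Its partial sums are defined by $m_\varnothing=0$ and $m_{v\pm}=m_v\pm g_v$. For $\varepsilon$ uniform on $\{\pm1\}^N$ define

$$\mathcal R_N(\mathcal X,\mathcal A)=\sup_{\text{trees in }\mathcal A}\ \mathbb E\max_{x\in\mathcal X}x\cdot m_\varepsilon .$$

This quantity is monotone, positively homogeneous and subadditive under Minkowski sums in each argument. It is unchanged by translating $\mathcal X$, by negating $\mathcal X$, and by replacing $\mathcal A$ with its convex hull. The following is well known.

**Theorem 1.** *In any finite-dimensional inner product space, if $\mathcal A=-\mathcal A$ then*
$$\mathcal R_N(\mathcal X,\mathcal A)\le V_N(\mathcal X,\mathcal A)\le2\mathcal R_N(\mathcal X,\mathcal A).$$

**Proof.** For the lower bound use the costs $-\varepsilon_ng_{\varepsilon_1\dots\varepsilon_{n-1}}$, against which every algorithm has expected cost zero. The upper bound is the sequential symmetrisation theorem of Rakhlin et al. [2015]. ∎

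We can now state the main result.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\mathcal X\subset\mathbb R^d$ be an invariant domain and $\mathcal A\subset\mathbb R^d$ an invariant cost set with $\mathcal A=-\mathcal A$. Then for every $N$*
$$V_N(\mathcal X,\mathcal A)\le V_N(\widehat{\mathcal X},\widehat{\mathcal A})\le C\,V_N(\mathcal X,\mathcal A).$$

By Theorem 1 it is enough to convert each tree of matrices into an equally difficult tree of vectors. We first replace the matrices by functions on an infinite measure space. Then we replace the functions by random vectors in $\mathbb R^d$.

Define the measure
$$\kappa(dt)=\frac{1-t}{t}\,dt\qquad\text{on }(0,1).$$
Each *layer* $(e^{-j-1},e^{-j}]$, for $j\ge0$, has measure at most one. Moreover

$$0.6<\kappa(\tfrac14,1)<1,\qquad\int_{1/4}^1t\,\kappa(dt)=\frac9{32},\qquad\int_0^1t\,\kappa(dt)=\frac12.\tag{2}$$

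For a Hermitian matrix $S$, let $\nu_S$ be the sum, over its nonzero eigenvalues $\lambda_i$, of the images of $\kappa$ under $t\mapsto\lambda_it$. This is a $\sigma$-finite measure on $\mathbb R\setminus\{0\}$.

**Theorem 3 (Heinävaara).** *For Hermitian matrices $S,G$ of the same size there is a positive Borel measure $\mu_{S,G}$ on $\mathbb R^2\setminus\{0\}$ with the following property. For all real $x,y$, its image under $(a,b)\mapsto xa+yb$ agrees with $\nu_{xS+yG}$ on $\mathbb R\setminus\{0\}$.*

The main theorem of Heinävaara [2025] states this as
$$\operatorname{tr}(Hf)(xS+yG)=\int f(xa+yb)\,d\mu_{S,G},\qquad (Hf)(s)=\int_0^1f(st)\,\kappa(dt),$$
for measurable $f$ with $f(t)/t$ locally integrable. Our form follows by taking indicators of sets bounded away from zero. Note that $\mu_{S,G}$ is $\sigma$-finite.

Say a function $f$ on a measure space *models* $S$ if the points where $f\ne0$ can be measurably labelled by pairs $(i,t)$ so that:

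- $f=\lambda_i(S)\,t$ at each point labelled $(i,t)$;
- for each $i$ with $\lambda_i(S)\neq0$, the label $t$ has distribution $\kappa$ on the points with first label $i$.

Theorem 3 concerns only two matrices. That is enough for a tree, since each node involves only one partial sum and one increment.

**Lemma 1.** *Let $(G_v)$ be a tree of Hermitian matrices with partial sums $M_v$. There is a nonatomic, $\sigma$-finite standard measure space carrying a tree of functions $(\gamma_v)$, with partial sums $f_v$, such that each $\gamma_v$ models $G_v$ and each $f_v$ models $M_v$.*

**Proof.** Start with the empty space and $f_\varnothing=0$. Treat the nodes one at a time, parents first. Suppose $f_v$ is defined on $(\Omega,\mu)$ and has distribution $\nu_{M_v}$ away from zero.

Disintegrate the restriction of $\mu_{M_v,G_v}$ to $\{a\ne0\}$ as $\nu_{M_v}(da)K(a,db)$, where $K$ is a probability kernel. Let $K(0,\cdot)$ be the unit mass at zero. Replace $\Omega$ by the disjoint union of two pieces:

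- the space $\Omega\times\mathbb R$ with measure $\mu(d\omega)K(f_v(\omega),db)$;
- the punctured line $\{a=0,\ b\ne0\}$ with the restriction of $\mu_{M_v,G_v}$.

On the first piece let the old functions ignore $b$, and on the second let them vanish. This preserves their distributions away from zero and the linear relations between them.

Put $\gamma_v=b$. Away from the origin, $(f_v,\gamma_v)$ has distribution $\mu_{M_v,G_v}$. By Theorem 3, the functions $\gamma_v$ and $f_{v\pm}=f_v\pm\gamma_v$ have distributions $\nu_{G_v}$ and $\nu_{M_{v\pm}}$ away from zero.

After the last node, take the product with $[0,1]$. For each function, use the new coordinate to draw the label $i$ from its conditional distribution given the function's value. The value and $i$ determine $t$. ∎

Next we return to $\mathbb R^d$. Say $f$ is *subordinate* to $u\in\mathbb R^d$ if there are disjoint sets $E_1,\dots,E_d$, each of measure at most one, with $|f|\le\sum_i|u_i|1_{E_i}$.

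The plan is to sample points of the space and throw them into $d$ buckets. Colliding points must be discarded if the result is to stay in the cost set. This biases the inner products, and we cancel the bias exactly using Grothendieck's inequality.

**Lemma 2.** *Let $\mathcal F,\mathcal H$ be countable families of functions on a space $(\Omega,\mu)$ as in Lemma 1, each function subordinate to a given vector. There are random vectors $\tilde f,\tilde h\in\mathbb R^d$, for $f\in\mathcal F$ and $h\in\mathcal H$, such that*
$$\mathbb E[\tilde f\cdot\tilde h]=\frac1{2e^6}\int fh\,d\mu .$$
*Each random vector lies in the convex hull of the signed permutations of the corresponding given vector.*

**Proof.** Give $\Omega\times\{1,\dots,d\}$ the product of $\mu$ and the uniform probability, and write $|Z|$ for the measure of a set $Z$. Let $\Pi$ be a Poisson process with this intensity. Attach an independent uniform sign to each of its points.

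Fix $f\in\mathcal F$, with sets $E_1,\dots,E_d$ and union $E$. Define
$$Z_{f,i,r}=(E_i\times\{1,\dots,d\})\cup(E\times\{r\}),\qquad |Z_{f,i,r}|\le2.$$
Say $f$ *accepts* a point $(\omega,r)\in\Pi$ with $\omega\in E_i$ if no other point of $\Pi$ lies in $Z_{f,i,r}$. Distinct accepted points have distinct $i$ and distinct $r$.

If $f$ accepts $(\omega,r)$, and that point has sign $s$, set
$$\tilde f(r)=\alpha_{f,i}\,s\,f(\omega).$$
Set the remaining coordinates to zero. Here the $\alpha_{f,i}$ are random signs, chosen below, independent of the signed Poisson process.

Do the same for $h\in\mathcal H$, with sets $F_k$ and signs $\beta_{h,k}$. In absolute value each resulting vector is dominated by a permutation of its given vector. This proves the last claim of the lemma.

If $f$ and $h$ accept different points in bucket $r$, the attached signs make the product average to zero. For a point accepted by both, the Mecke formula (Appendix B) gives

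$$\mathbb E[\tilde f\cdot\tilde h]=\sum_{i,k}\mathbb E[\alpha_{f,i}\beta_{h,k}]\;e^{-|Z_{f,i,1}\cup Z_{h,k,1}|}\int_{E_i\cap F_k}fh\,d\mu.\tag{3}$$

We have used that the measure of the union does not depend on $r$.

It remains to choose the signs. For $Z=Z_{f,i,1}$ and $Z'=Z_{h,k,1}$, define vectors in the direct sum of the tensor powers of $L_2$ by
$$U_{f,i}=e^{|Z|-3}\bigoplus_{j\ge0}\frac{1_Z^{\otimes j}}{\sqrt{j!}},\qquad W_{h,k}=e^{|Z'|-3}\bigoplus_{j\ge0}\frac{(-1_{Z'})^{\otimes j}}{\sqrt{j!}}.$$
Their norms are $e^{3|Z|/2-3}\le1$ and $e^{3|Z'|/2-3}\le1$. Their inner product is
$$e^{|Z|+|Z'|-|Z\cap Z'|-6}=e^{|Z\cup Z'|-6}.$$
Theorem 7 in Appendix B provides signs with $\mathbb E[\alpha_{f,i}\beta_{h,k}]=\frac12e^{|Z\cup Z'|-6}$ for all pairs at once. Substitute this into (3). ∎

We now combine the two lemmas. For symmetric $K\subset\mathbb R^d$ and $\ell\ge d$, let $K^{(\ell)}$ be the set of $\ell\times\ell$ Hermitian matrices whose eigenvalues consist of a vector in $K$ and $\ell-d$ zeros. In particular $K^{(d)}=\widehat K$.

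**Lemma 3.** *Let $\mathcal X\subset\mathbb R^d$ be a symmetric domain. Let $(G_v)$ be a tree of $\ell\times\ell$ Hermitian matrices, where the eigenvalues of $G_v$ consist of $u_v\in\mathbb R^d$ and $\ell-d$ zeros. There is a tree $(g_v)$ in $\mathbb R^d$, with each $g_v$ in the convex hull of the signed permutations of $u_v$, such that*
$$\mathbb E\max_{Y\in\mathcal X^{(\ell)}}\operatorname{tr}(YM_\varepsilon)\le6000\;\mathbb E\max_{x\in\mathcal X}x\cdot m_\varepsilon .$$
*In particular, $\mathcal R_N(\mathcal X^{(\ell)},\mathcal A^{(\ell)})\le6000\,\mathcal R_N(\mathcal X,\mathcal A)$ for every symmetric convex cost set $\mathcal A$.*

**Proof.** Take the models from Lemma 1. Let $\gamma_{v,j}$ equal $e^j\gamma_v$ where the label $t$ of $\gamma_v$ lies in layer $j$, and zero elsewhere. Then $\gamma_{v,j}$ is subordinate to $u_v$, and $\gamma_v=\sum_je^{-j}\gamma_{v,j}$.

Fix a leaf $\varepsilon$. By (1) there are $y\in\mathcal X$ and distinct indices $i_1,\dots,i_d$ with
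$$\max_{Y\in\mathcal X^{(\ell)}}\operatorname{tr}(YM_\varepsilon)=\sum_{k=1}^dy_k\lambda_{i_k}(M_\varepsilon).$$
Let $h_\varepsilon$ equal $y_k$ where $f_\varepsilon$ has label $(i_k,t)$ with $t>1/4$, and zero elsewhere. By (2) this function is subordinate to $y$, and

$$\int h_\varepsilon f_\varepsilon\,d\mu=\frac9{32}\max_{Y\in\mathcal X^{(\ell)}}\operatorname{tr}(YM_\varepsilon).\tag{4}$$

Apply Lemma 2 to the families $(\gamma_{v,j})$ and $(h_\varepsilon)$. Put $g_v=\frac12\sum_je^{-j}\tilde\gamma_{v,j}$. Since $\sum_je^{-j}<2$, this vector lies in the required convex hull. Also $\tilde h_\varepsilon\in\mathcal X$.

For each fixed leaf, bilinearity and dominated convergence give
$$\mathbb E[\tilde h_\varepsilon\cdot m_\varepsilon]=\frac1{4e^6}\int h_\varepsilon f_\varepsilon\,d\mu ,$$
where the expectation is over the rounding. Average over the leaves and use (4). Some outcome of the rounding does at least as well as the average, and $128e^6/9<6000$. ∎

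The simplex is invariant but not symmetric. The next lemma removes the difference. Write $\bar x$ for the average coordinate of $x$.

**Lemma 4.** *Let $d\ge2$. To each compact, convex, invariant $K=-K$ one can assign a compact, convex, symmetric $K^\sharp$ such that $x-\bar x\mathbf 1\in8K^\sharp$ for all $x\in K$. For any two such sets $K,L$,*
$$\mathcal R_N(K^\sharp,L^\sharp)\le\tfrac32\mathcal R_N(K,L).$$

**Proof.** See Appendix A. ∎

**Proof of Theorem 2.** For the first inequality, give a matrix algorithm diagonal costs and play the diagonals of its actions.

For the second we may assume $d\ge2$. Let $K=\mathcal X-\mathcal X$ and $L=\operatorname{conv}\mathcal A$. Write $Y\in\widehat K$ and $G\in\widehat L$ as $Y_0+yI$ and $G_0+gI$, with $Y_0,G_0$ traceless. Averaging over permutations shows $y\mathbf 1\in K$ and $g\mathbf 1\in L$. Moreover
$$\operatorname{tr}(YG)=\operatorname{tr}(Y_0G_0)+(y\mathbf 1)\cdot(g\mathbf 1).$$
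Hence Lemmas 3 and 4 give
$$\mathcal R_N(\widehat K,\widehat L)\le\big(64\cdot6000\cdot\tfrac32+1\big)\mathcal R_N(K,L).$$
The set $\mathcal X$ contains some $c\mathbf 1$, so $\widehat{\mathcal X}-cI\subset\widehat K$. Also $\mathcal R_N(K,L)\le2\mathcal R_N(\mathcal X,\mathcal A)$. Theorem 1 now gives the result with $C=3\cdot10^6$. ∎

We have not tried to optimise the constant. The theorem also covers cost sets such as $[0,1]^d$ on the simplex, because adding a multiple of $\mathbf 1$ to the costs does not change the regret there.

**Corollary 1.** *Let $\mathcal X,\mathcal A\subset\mathbb R^d$ be symmetric, compact and convex, and let $d'\ge d$. Consider the problem on $d\times d'$ matrices whose singular values lie in $\mathcal X$ and $\mathcal A$, with cost $\operatorname{Re}\operatorname{tr}(Y^*B)$. Its minimax regret is at most $24000\,V_N(\mathcal X,\mathcal A)$, whatever the value of $d'$.*

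**Proof.** The map $Y\mapsto\left(\begin{smallmatrix}0&Y\\Y^*&0\end{smallmatrix}\right)$ doubles inner products. Splitting into positive and negative parts shows it sends the domain into $\mathcal X^{(\ell)}+\mathcal X^{(\ell)}$ for $\ell=d+d'$, and likewise the costs. Apply Lemma 3 and Theorem 1. ∎

Lemma 3 compares increments node by node, so it also transfers martingale inequalities.

**Corollary 2.** *Let $\|\cdot\|$ and $\|\cdot\|'$ be symmetric norms on $\mathbb R^d$, and let $\Phi$ be nondecreasing in each argument. Suppose every tree of vectors satisfies $\mathbb E\|m_\varepsilon\|\le\Phi\big((\|g_v\|')_v\big)$. Then every tree of $d\times d$ Hermitian matrices satisfies*
$$\mathbb E\|M_\varepsilon\|\le6000\,\Phi\big((\|G_v\|')_v\big).$$

**Proof.** In Lemma 3 let $\mathcal X$ be the dual unit ball of $\|\cdot\|$. ∎

## 4 Choosing the Regulariser

Theorem 2 does not name an algorithm. Recall that a 1-strongly convex regulariser with range $D$ gives follow-the-regularised-leader regret $O(\sqrt{DN})$ against costs in the dual unit ball. So we would like to transfer regularisers directly.

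The usual recipe replaces $\psi(x)$ by $\psi(\lambda(Y))$. In general this fails.

**Example 1.** *For even $d\ge4$ there is a symmetric $\psi$ that is $1/(4\log d)$-strongly convex on $\mathbb R^d$ for $\|\cdot\|_1$, while $\psi\circ\lambda$ is not $\alpha$-strongly convex for the trace norm for any $\alpha>1024/d$.*

**Proof.** Let $k=d/2$ and $p_j=2^{-j}$. Put $p=(p_1,-p_1,\dots,p_k,-p_k)$ and $q=1+1/\log d$. Define

$$\psi(y)=\max_w\big(512\,w\cdot y+\|y-w\|_q^2\big),\tag{5}$$

where $w$ ranges over the signed permutations of $p$.

The midpoint gap of $\|\cdot\|_q^2$ is at least $(q-1)\|u\|_q^2$ [Ball et al. 1994], and $\|u\|_q\ge\|u\|_1/e$. Maxima preserve strong convexity, so the first claim follows.

Next we show

$$\psi(p)=512\|p\|_2^2.\tag{6}$$

Suppose $w\ne p$, and let $j$ be the first pair of coordinates on which they differ. Then $\|p-w\|_2\ge p_j/2$ and $\|p-w\|_1\le8p_j$. Therefore
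$$\|p-w\|_q^2\le256\|p-w\|_2^2=512(\|p\|_2^2-w\cdot p),$$
which proves (6).

For $|s|\le p_k/2$ define the block diagonal matrices
$$P(s)=\bigoplus_{j=1}^k\begin{pmatrix}c_j&s\\s&-c_j\end{pmatrix},\qquad H=\bigoplus_{j=1}^k\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad c_j=\sqrt{p_j^2-s^2}.$$
Both $P(s)$ and $P(-s)$ have eigenvalues $p$. Their midpoint has eigenvalues $\pm c_j$. There (5) is at least
$$1024\sum_jp_jc_j\ge1024\sum_jc_j^2=\psi(p)-512ds^2.$$
So the midpoint gap is at most $512ds^2$. The half-difference $sH$ has trace norm $d|s|$, which gives the second claim. ∎

The remedy is to replace each eigenvalue by a Poisson cloud of shrunken copies.

Let $\mathcal X$ be the unit ball of a symmetric norm $|\cdot|_{\mathcal X}$, and let $\|\cdot\|$ be another symmetric norm. Assume $\psi:\mathbb R^d\to\mathbb R$ is symmetric and convex, is 1-strongly convex on $\mathcal X$ for $\|\cdot\|$, and satisfies

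$$0\le\psi(x)\le D(1+|x|_{\mathcal X}^2).\tag{7}$$

Appendix A shows that any continuous 1-strongly convex regulariser on $\mathcal X$ with range $D/6$ can be put in this form. Define
$$\theta=\max\{t:t\mathbf 1\in\mathcal X\},\qquad\rho=\max\{\|u\|:\|u\|_2\le1\}.$$
Averaging the absolute values of the coordinates shows $\|x\|_1\le d\theta$ on $\mathcal X$.

For a summable sequence $z$, let $\operatorname{top}(z)\in\mathbb R^d$ list its $d$ largest absolute values. Extend symmetric norms to sequences by $\|z\|=\|\operatorname{top}(z)\|$. The norms $\|z\|_1$ and $\|z\|_2$ keep their usual meanings.

Let $\operatorname{soft}(t)=\operatorname{sign}(t)(|t|-\theta)_+$. Let $\phi$ be the Huber function, defined by $\phi(0)=0$ and $\phi'(t)=t-\operatorname{soft}(t)$. Put
$$Q(z)=\psi\big(\operatorname{top}(\operatorname{soft}z)\big)+\rho^2\sum_j\phi(z_j).$$

Finally let $\Pi_1,\dots,\Pi_d$ be independent Poisson processes with intensity $\kappa$. Let $z(Y)$ be the sequence of all numbers $\lambda_i(Y)t$ with $t\in\Pi_i$.

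**Theorem 4.** *The function*
$$\widehat\psi(Y)=10^9\;\mathbb E\,Q\big(z(Y)/100\big)$$
*is 1-strongly convex on $\widehat{\mathcal X}$ for $\|\cdot\|$. On that set it satisfies $0\le\widehat\psi\le2\cdot10^9D$.*

The proof needs three lemmas. Call a sequence $z$ *good* if $|z|_{\mathcal X}\le1$ and $\|z\|_1\le d\theta/2$.

**Lemma 5.** *The function $Q$ is convex. If $a+b$ and $a-b$ are good, its midpoint gap at $a\pm b$ is at least $\|b\|^2/4$.*

**Proof.** The first term of $Q$ is the supremum, over sets $J$ of $d$ indices, of $\psi\big(((|z_j|-\theta)_+)_{j\in J}\big)$. Each of these functions is convex, because $\psi$ is convex and nondecreasing on the positive orthant. The second term is also convex.

A good sequence has at most $d/2$ entries larger than $\theta$ in absolute value. So $y=\operatorname{soft}(a+b)$ and $y'=\operatorname{soft}(a-b)$ are supported on a common set of $d$ indices. Regarded as vectors on that set, they lie in $\mathcal X$.

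In each coordinate $|\operatorname{soft}a|\le|y+y'|/2$. Indeed, if $y$ and $y'$ have opposite signs there, the right side equals $|a|$. Otherwise the inequality follows from convexity of $(|t|-\theta)_+$. Hence the first term of $Q$ has midpoint gap at least $\frac12\|(y-y')/2\|^2$.

Put $u=\frac12\big(\phi'(a+b)-\phi'(a-b)\big)$. Since $\phi$ is convex and $\phi'$ is 1-Lipschitz, the second term has gap at least $\frac12\rho^2\|u\|_2^2$ [Nesterov 2004, Theorem 2.1.5]. This is at least $\frac12\|u\|^2$.

Since $b=(y-y')/2+u$, the two gaps add to at least $\|b\|^2/4$. ∎

The next lemma says the Huber term is affordable.

**Lemma 6.** *We have $\rho^2\theta^2d\le36D$.*

**Proof.** See Appendix A. ∎

**Lemma 7.** *We have $\mathbb E\|z(Y)\|_1=\frac12\|\lambda(Y)\|_1$. For every symmetric norm,*
$$\mathbb E\|z(Y)\|^2\le49\|Y\|^2,\qquad P\big(\|z(Y)\|\ge\|Y\|/20\big)\ge1/20.$$

**Proof.** See Appendix B. ∎

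**Proof of Theorem 4.** Let $Y\in\widehat{\mathcal X}$. Using (7), the bound $\phi(t)\le\theta|t|$, and Lemmas 6 and 7, we get
$$\mathbb E\,Q(z(Y)/100)\le D\Big(1+\frac{49}{10^4}\Big)+\frac{\rho^2\theta^2d}{200}\le2D.$$
The same estimates show $\widehat\psi$ is locally bounded on all Hermitian matrices.

For any Hermitian $Y,G$, let $(a_j,b_j)_j$ be a Poisson process with intensity $\mu_{Y,G}$. By Theorem 3 and the mapping theorem, the four sequences $a$, $b$, $a+b$ and $a-b$ are distributed as $z(Y)$, $z(G)$, $z(Y+G)$ and $z(Y-G)$ respectively. This holds up to order and zero entries, both of which $Q$ ignores.

Hence the midpoint gap of $\widehat\psi$ at $Y\pm G$ is $10^9$ times the expected gap of $Q$ at $(a\pm b)/100$. In particular it is nonnegative. Being midpoint convex and locally bounded, $\widehat\psi$ is convex and continuous.

Now suppose $Y\pm G\in\widehat{\mathcal X}$. By Lemma 7 and Markov's inequality, each of $(a\pm b)/100$ fails to be good with probability at most $0.0049+0.01$. So with probability at least $1/20-0.0298>1/50$, both are good and $\|b\|\ge\|G\|/20$. By Lemma 5 the gap of $\widehat\psi$ is at least
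$$10^9\cdot\frac1{50}\cdot\frac14\Big(\frac{\|G\|}{2000}\Big)^2\ge\frac12\|G\|^2.\qquad∎$$

Thus, for symmetric sets, any guarantee that uses only the range and strong convexity of a regulariser carries over to matrices up to a constant. For example, the optimal regulariser of Gatmiry et al. [2024] need only be computed in dimension $d$ rather than $d^2$.

## 5 Beyond Symmetric Costs

Theorem 2 is false without the hypothesis $\mathcal A=-\mathcal A$. When the costs point in a common direction the curvature of the domain matters, as in Section 5 of Anderson and Leith [2019] and in Huang et al. [2017]. The player can smooth a regulariser but cannot smooth the domain. So we build Example 1 into the boundary of the domain.

**Theorem 5.** *For even $d\ge4$ there are an invariant domain $\mathcal X$ and an invariant convex cost set $\mathcal A$ such that, for all sufficiently large $N$,*
$$V_N(\mathcal X,\mathcal A)\le C\log d\,\log N,\qquad V_N(\widehat{\mathcal X},\widehat{\mathcal A})\ge\frac d3\log N.$$
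*Here $C$ is absolute. The lower bound holds already for the pseudo-regret against i.i.d costs.*

**Proof.** Use the notation of Example 1. Let $\mathcal Y=\{y:y\cdot\mathbf 1=0,\ \|y\|_1\le2\}$ and $T=\max_{\mathcal Y}\psi$. Define
$$\mathcal X=\Big\{y+\frac td\mathbf 1:y\in\mathcal Y,\ \psi(y)\le t\le T\Big\},$$
$$\mathcal A=\{\mathbf 1-u:u\cdot\mathbf 1=0,\ \|u\|_\infty\le1024\}.$$
The cost of an action is $t-u\cdot y$.

*The vector problem.* Put $F(u)=\max_{y\in\mathcal Y}(u\cdot y-\psi(y))$ and let $y(u)$ be the maximiser. Strong convexity gives
$$F(u+w)\le F(u)+y(u)\cdot w+2\log d\,\|w\|_\infty^2.$$
Let $\bar u_n$ be the average of $u_1,\dots,u_n$, with $\bar u_0=0$. Follow the leader by playing $y_n=y(\bar u_{n-1})$ and $t_n=\psi(y_n)$. Taking $w=(u_n-\bar u_{n-1})/n$ above gives
$$nF(\bar u_n)-(n-1)F(\bar u_{n-1})\le u_n\cdot y_n-\psi(y_n)+\frac{2\cdot2048^2\log d}{n}.$$
Summing over $n$ proves the upper bound.

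*The matrix problem.* Actions have the form $Y+\frac tdI$, with $Y$ traceless and $t\ge\psi(\lambda(Y))$. Fix $|s|\le p_k/2$. Let $\xi_0,\xi_1,\dots,\xi_k$ be independent signs with means $s,c_1,\dots,c_k$. Use i.i.d copies of the cost $I-U$, where
$$U=512\bigoplus_{j=1}^k\begin{pmatrix}\xi_j&\xi_0\\\xi_0&-\xi_j\end{pmatrix}.$$
The eigenvalues of $U$ are $\pm512\sqrt2$, so the cost lies in $\widehat{\mathcal A}$. Its mean is $I-512P(s)$.

By (6) the action with $Y=P(s)$ and $t=\psi(p)$ has expected cost zero. For a general action put
$$\delta=\lambda(P(s))\cdot\lambda(Y)-\operatorname{tr}(P(s)Y),$$
which is nonnegative by (1). Taking $w=\lambda(P(s))$ in (5) shows the expected cost is at least
$$512\delta+\|\lambda(Y)-w\|_q^2\ \ge\ 2\delta+\|\lambda(Y)-w\|_2^2\ =\ \|Y-P(s)\|_F^2 .$$
By Cauchy–Schwarz this is at least $d(\hat s-s)^2$, where $\hat s=\operatorname{tr}(HY)/d$.

One cost matrix has Fisher information
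$$\frac1{1-s^2}+\sum_{j=1}^k\frac{s^2}{c_j^2(1-c_j^2)}\le\frac{16}{15}+\frac{16}9\sum_{j=1}^k\frac{s^2}{p_j^2}\le2$$
about $s$. By Theorem 8 in Appendix B, there are a prior on $s$ and a number $J=J(d)$ such that the average pseudo-regret of any algorithm is at least $d\sum_{n=0}^{N-1}(2n+J)^{-1}$. For large $N$ this exceeds $\frac d3\log N$. ∎

## 6 Pseudo-Regret

On the simplex $\mathcal S$, Anderson and Leith [2019] show the subgradient algorithm has $O(L\sqrt N)$ regret and $O(L^2/\Delta)$ pseudo-regret. The matrix version of their algorithm plays the Frobenius projection
$$Y_{n+1}=P_{\widehat{\mathcal S}}\Big(-\frac\eta{\sqrt n}\sum_{i=1}^nB_i\Big).$$
Their regret bound holds on any convex domain, so it carries over unchanged. The pseudo-regret stays dimension-free but gains a logarithm. The proof is a curvature argument of the kind used by Huang et al. [2017] and Tsuchiya and Ito [2024]. We include it to complete the comparison between the two settings.

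**Theorem 6.** *Let $B_1,B_2,\dots$ be i.i.d with mean $A$ and $\|B_n\|_F\le L$. Let $\Delta>0$ be the gap between the two smallest distinct eigenvalues of $A$. The pseudo-regret of the subgradient algorithm on $\widehat{\mathcal S}$ is at most*
$$2L+\frac4\Delta\Big(L^2+\frac1{\eta^2}\Big)(1+\log N).$$
*Already for $d=2$, $L=1$ and $\Delta\ge1$, every algorithm has worst-case pseudo-regret $\Omega(\log N)$.*

**Proof.** Let $P$ project onto the lowest eigenspace of $A$. For $Y\in\widehat{\mathcal S}$, let $r$ be its expected cost minus the optimum, and put $m=1-\operatorname{tr}(PY)$. Then $r\ge\Delta m$.

The matrix $Y'=PYP+mP/\operatorname{tr}P$ is an optimal action. Estimating the four blocks of $Y-Y'$, using $|Y_{ij}|^2\le Y_{ii}Y_{jj}$, gives
$$\|Y-Y'\|_F^2\le2m^2+2m(1-m)=2m\le2r/\Delta.$$

By the optimality condition for the projection, $Y=Y_{n+1}$ minimises the linear cost $A+E$ over $\widehat{\mathcal S}$, where
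$$E=\frac1n\sum_{i=1}^n(B_i-A)+\frac{Y_{n+1}}{\eta\sqrt n}.$$
Thus $r\le\|E\|_F\|Y-Y'\|_F$, and so $r\le2\|E\|_F^2/\Delta$. Now use $\mathbb E\|E\|_F^2\le2(L^2+\eta^{-2})/n$ and sum. The first turn contributes at most $2L$.

For the lower bound use the cost $\frac12\left(\begin{smallmatrix}1&\xi\\\xi&-1\end{smallmatrix}\right)$, where $\xi$ is a sign with mean $s\in[-\frac12,\frac12]$. Write an action as
$$Y=\frac12\begin{pmatrix}1-y_1&-y_2+iy_3\\-y_2-iy_3&1+y_1\end{pmatrix},\qquad\|y\|_2\le1.$$
Its excess cost is
$$\tfrac12\big(\sqrt{1+s^2}-y_1-sy_2\big)\ge\tfrac14\big(y_2-s/\sqrt{1+s^2}\big)^2.$$
The map $s\mapsto s/\sqrt{1+s^2}$ has derivative greater than $1/2$ on the interval. Clipping $y_2$ to its range and inverting gives an estimate $\hat s$ for which the excess cost is at least $(\hat s-s)^2/16$. Apply Theorem 8 and sum over the turns. ∎

## Appendix A: Convex Geometry

**Proof of Lemma 4.** Let $k=\lfloor d/2\rfloor$. For $u\in\mathbb R^k$ let $Ju=(u,-u)$, with a zero appended if $d$ is odd. The set $K^\flat=\{u:Ju\in K\}$ is symmetric and convex. Let $K^\sharp\subset\mathbb R^d$ be the convex hull of the signed permutations of $(u,0,\dots,0)$ for $u\in K^\flat$.

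Take $x\in K$. By invariance assume $x_1\ge\dots\ge x_d$. Put $\delta_j=x_j-x_{d+1-j}$ for $j\le k$. Half the difference between $x$ and its reversal lies in $K$ and is a permutation of $J(\delta/2)$. Hence $\delta\in2K^\flat$.

Let $c=x_{\lceil d/2\rceil}$. For $j\le k$, coordinates $j$ and $d+1-j$ of $x-c\mathbf 1$ have absolute value at most $\delta_j$. Any remaining coordinate is zero. So $x-c\mathbf 1\in4K^\sharp$. The average of its permutations also lies in $4K^\sharp$, and subtracting gives $x-\bar x\mathbf 1\in8K^\sharp$.

Finally split the coordinates into at most three groups of size at most $k$. The restriction of a vector in $K^\sharp$ to a group, padded with zeros, lies in $K^\flat$. The same holds for $L$. Since $Ju\cdot Jw=2u\cdot w$,
$$\mathcal R_N(K^\sharp,L^\sharp)\le3\mathcal R_N(K^\flat,L^\flat)\le\tfrac32\mathcal R_N(K,L).\qquad∎$$

**Proof of Lemma 6.** Take a Euclidean unit vector of norm $\rho$ and keep its $\lceil d/2\rceil$ largest entries in absolute value. The result $u$ has $\|u\|_2\le1$ and $\|u\|\ge\rho/2$.

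Let $x$ maximise $F=\psi-\frac{\rho^2}9\|\cdot\|_2^2$ over the cube $[-\theta,\theta]^d\subset\mathcal X$. Suppose at least $\lceil d/2\rceil$ coordinates of $x$ lie in $(-\theta,\theta)$. Permute $u$ onto those coordinates. For small $\tau>0$, both $x\pm\tau u$ lie in the cube, and the midpoint gap of $F$ there is at least $\tau^2\rho^2(\frac18-\frac19)>0$. This contradicts maximality.

Hence $\|x\|_2^2\ge d\theta^2/2$. Since $F(x)\ge F(0)\ge0$, we conclude $2D\ge\psi(x)\ge\rho^2\theta^2d/18$. ∎

**The normal form (7).** Let $\psi_0:\mathcal X\to[0,D_0]$ be continuous and 1-strongly convex. After averaging over signed permutations it is symmetric. Define on $\mathbb R^d$ the symmetric convex function
$$\psi_1(x)=\min_{y\in\mathcal X}\big(\psi_0(y)+2D_0|x-y|_{\mathcal X}\big).$$
Subgradients of $\psi_0$ at points of $\mathcal X/2$ have dual norm at most $2D_0$. So $\psi_1=\psi_0$ on $\mathcal X/2$. Therefore $\psi(x)=4\psi_1(x/2)$ is 1-strongly convex on $\mathcal X$, and
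$$0\le\psi(x)\le4D_0(1+|x|_{\mathcal X})\le6D_0(1+|x|_{\mathcal X}^2).$$

## Appendix B: Probability

We use three standard facts about a Poisson process $\Pi$ with $\sigma$-finite intensity $\mu$ [Last and Penrose 2017].

- A set $Z$ contains no points with probability $e^{-\mu(Z)}$.
- The *mapping theorem* says a measurable image of $\Pi$ is Poisson with the image intensity.
- The *Mecke formula* says $\mathbb E\sum_{z\in\Pi}F(z,\Pi\setminus\{z\})=\int\mathbb EF(z,\Pi)\,\mu(dz)$ for nonnegative or integrable $F$.

**Theorem 7 (Grothendieck, Krivine).** *Let $(U_i)$ and $(W_k)$ be countable families in the unit ball of a real Hilbert space. There are random signs $\alpha_i,\beta_k$ with $\mathbb E[\alpha_i\beta_k]=\frac12\langle U_i,W_k\rangle$ for all $i,k$.*

For unit vectors, Krivine's construction gives this with $\frac2\pi\log(1+\sqrt2)>\frac12$ in place of $\frac12$. See Alon and Naor [2006]. Our form follows by shrinking the vectors and then adding mutually orthogonal components to restore unit length.

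**Theorem 8 (van Trees).** *Suppose a smooth family of positive distributions on a finite set is indexed by $s$ in a compact interval of positive length, and has Fisher information at most $I$. There are a prior on the interval and a number $J<\infty$ such that, for every $n\ge0$, each estimator based on $n$ independent samples has $\mathbb E(\hat s-s)^2\ge1/(nI+J)$.*

See Gill and Levit [1995]. The last proof is in the spirit of the estimates of Johnson and Schechtman [1989] for independent variables in symmetric norms.

**Proof of Lemma 7.** The first identity follows from (2). For the others, reorder the eigenvalues so that $|\lambda_1|\ge\dots\ge|\lambda_d|$.

Let $n_{ij}$ count the points of $\Pi_i$ in layer $j$. For fixed $j$ these counts are i.i.d Poisson with mean at most one. Put
$$Z_j=\max_{k\le d}\frac{n_{1j}+\dots+n_{kj}}k .$$
The averages form a backward martingale, so Doob's inequality gives $\mathbb EZ_j^2\le4\,\mathbb En_{1j}^2\le8$.

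List the points of layer $j$ in order of $i$, and deal them cyclically into $\lceil Z_j\rceil$ piles. The $k$th point of any pile comes from an index $i\ge k$. So each pile contributes a sequence of norm at most $e^{-j}\|Y\|$. Hence
$$\|z(Y)\|\le\|Y\|\sum_{j\ge0}e^{-j}(1+Z_j).$$
The sum has $L_2$ norm at most $(1+\sqrt8)/(1-e^{-1})<7$. This proves the second claim.

For the third, let $t_i$ be the largest point of $\Pi_i$. By (2), $\mathbb Et_i\ge\frac14(1-e^{-0.6})>\frac1{10}$. The variable $W=\|(t_i\lambda_i)_i\|$ satisfies $W\le\|z(Y)\|$ and $W\le\|Y\|$. Jensen's inequality gives $\mathbb EW\ge\|Y\|/10$. Therefore $W\ge\|Y\|/20$ with probability at least $1/20$. ∎
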